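\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTact}{\mathrm{OPT}_{\mathrm{act}}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cv}{\mathbf{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\title{How Much Linearity Do Contextual Bandits with Knapsacks Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear contextual bandits with knapsacks when the linear model for an arm holds conditionally on the contexts of any $k$ of the $K$ arms, its own included. The definition of Agrawal and Devanur \cite{AD16} is the case $k=1$, whereas their regret analysis uses $k=K$. We determine what is achievable in between. The fraction of the benchmark that an algorithm can guarantee is exactly $1/K$ for $k=1$, and is $1-e^{-\Theta(k^2/K)}$ for every $k<K$. Regret of order $\sqrt T$ has a sharp threshold: for $k=c\sqrt{K\ln T}$, the minimax regret is $T^{\max\{1/2,\,1-c^2/2\}+o(1)}$. With many arms, this remains true even if the linear model always identifies a best arm and predicts its mean reward exactly. If only the consumption model is weakened, the optimal fraction for $k\le\sqrt K$ rises from $\Theta(k^2/K)$ to $\Theta(k/\sqrt K)$. The lower bounds come from dual polynomials. The matching algorithm pulls each arm with a probability that is a low-degree polynomial in its rank, which removes selection bias exactly.
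\end{abstract}

\section{Introduction}

A contextual bandit algorithm repeatedly sees a feature vector for each of $K$ arms, pulls one arm, and observes the outcome of that arm alone. In the \emph{linear} version \cite{Auer02,LCLS10,APS11}, the mean outcome of an arm is a linear function of its $m$ features. One observation is then informative about all arms, and the regret need not grow with $K$.

Many applications also limit the resources that the pulls may consume \cite{BKS13,BLS14,ADL16}. Agrawal and Devanur \cite{AD16} combined the two settings in the \emph{linear contextual bandits with knapsacks} problem (linCBwK). For horizon $T$ and budget $B>mT^{3/4}$, they obtained regret $\tilde O((\OPT/B+1)m\sqrt T)$, again with no dependence on $K$.

This paper asks how far the linearity assumption behind that bound can be weakened. The question arises within \cite{AD16} itself. Equation (1) there conditions the outcome of an arm on \emph{that arm's} context. Step 1 in the proof of their Theorem 2 conditions on the contexts of \emph{all} arms. The two differ whenever the list of candidates says something about the round. For instance, a user for whom many advertisements look relevant may behave differently from a user for whom only one does. The following definition interpolates between the two readings. Vectors are bold, and $X$ is the matrix with columns $\x(a)$.

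\begin{definition}[$k$-wise linCBwK]\label{def:model}
There are $K$ arms, $d$ resources, $T$ rounds and a budget $0<B\le T$. In round $t$, a tuple $\{\x_t(a),r_t(a),\cv_t(a)\}_{a\in[K]}$ of contexts in $[0,1]^m$, rewards in $[0,1]$ and consumptions in $[0,1]^d$ is drawn independently from an unknown distribution $\mathcal D$. The algorithm sees $X_t$. It then pulls an arm $a_t$ and observes $r_t(a_t)$ and $\cv_t(a_t)$, or takes the no-op, which earns and consumes nothing. It may use at most $B$ of each resource in total.

The instance is \emph{$k$-wise linear} if there are $\bmu_*\in[0,1]^m$ and $W_*\in[0,1]^{m\times d}$ such that, whenever $a\in S\subseteq[K]$ and $|S|\le k$,
\begin{equation}\label{eq:linear}
\E[r(a)\mid \x(b),\,b\in S]=\bmu_*^\top\x(a),\qquad
\E[\cv(a)\mid \x(b),\,b\in S]=W_*^\top\x(a).
\end{equation}
\end{definition}

In other words, the prediction for an arm cannot be improved by adding arbitrary interactions with up to $k-1$ other arms. The case $k=1$ is Definition 1 of \cite{AD16} as written. The case $k=K$ is the one their proofs use, and is presumably the intended one. Nothing below contradicts their theorem in that case.

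To see that the difference matters, take $m=1$ and contexts in $\{0,1\}$. With probability $K/(K+1)$, one uniformly random arm has context $1$ and no arm pays. Otherwise every arm has context $1$ and pays $1$. This instance is $1$-wise linear with $\mu_*=1/2$. The model promises a total reward of $T/2$, but only $T/(K+1)$ is available.

\begin{definition}[Optimal Static Policy]
A static policy $\pi$ maps $X$ to a vector $\pi(X)\ge 0$ of pulling probabilities with sum at most one. Let
\[
\OPT:=\sup_\pi\big\{T\,\E[\bmu_*^\top X\pi(X)]\;:\;T\,\E[W_*^\top X\pi(X)]\le B\mathbf 1\big\}.
\]
Let $\OPTact$ be the same supremum with the actual outcomes $r(a),\cv(a)$ in place of their linear predictions.
\end{definition}

Both expressions appear in \cite{AD16}, and they agree when $k=K$. For smaller $k$, the second cannot be competed with at all. The proof is in Appendix \ref{app:benchmark}.

\begin{lemma}\label{lem:benchmark}
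For every $K\ge2$, every $T$ and every algorithm, there is a $(K-1)$-wise linear instance with $\OPTact=T$ on which the algorithm's expected reward is at most $T/K+1$.
\end{lemma}

\begin{definition}[Regret]
Let $\ALG$ be the expected total reward of an algorithm. Its regret is $\OPT-\ALG$.
\end{definition}

\subsection{Main results}

Throughout, we write
\[
\kappa:=k/\sqrt K,\qquad \Lambda:=\ln\big((d+1)(T+1)\big),\qquad \Rr:=m\Lambda\sqrt T .
\]
For $1\le k<n$, let $\eta(n,k)$ be the least value of $\max_{w\in\{1,\dots,n\}}|P(w)|$ over polynomials $P$ of degree at most $k$ with $P(0)=1$. Lemma \ref{lem:witness} shows that
\begin{equation}\label{eq:eta}
\eta(n,k)\ge e^{-O(k^2/n)}\ \text{ always},\qquad
\eta(n,k)\ge e^{-(\frac12+o(1))k^2/n}\ \text{ if } k^2/n\to\infty \text{ and } k=o(n).
\end{equation}

\begin{theorem}\label{th:lower}
For all $1\le k<K$ and all $B,T$, there is a $k$-wise linear instance with $m=d=1$ and $\OPT=T/2$ on which every algorithm, even one that knows $\mathcal D$, has
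\[
\ALG\le(1-\eta(K,k))\,\OPT .
\]
For $k=1$ and any $p\in(0,1)$, there is also an instance with $\OPT=pT$ and $\ALG\le\OPT/(1+(1-p)(K-1))$.
\end{theorem}

In these instances the linear model promises reward that does not exist. The next theorem shows that the obstruction remains when the reward does exist. Call an instance \emph{faithful} if it has no consumption and, almost surely, every arm $a$ that maximizes $\bmu_*^\top\x(a)$ satisfies
\[
\E[r(a)\mid X]=\bmu_*^\top\x(a)=\max_b\E[r(b)\mid X].
\]
On a faithful instance, acting greedily on $\bmu_*$ is optimal and $\OPT=\OPTact$.

\begin{theorem}\label{th:faithful}
Let $1\le k<n\le K-2$. Every algorithm has regret $\Omega(\min\{\eta(n,k)\,T,\ K-n\})$ on some faithful $k$-wise linear instance with $m=3$.
\end{theorem}

In particular, take $k=1$ and $K=2n\ge T$. Under the literal Equation (1) of \cite{AD16}, no sublinear regret bound that is independent of $K$ is possible, whichever of the two benchmarks is meant.

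\begin{theorem}\label{th:upper}
There is a polynomial-time algorithm which, given $k$, achieves on every $k$-wise linear instance
\[
\ALG\ge(1-\bar\eta)\,\OPT-O\big((\tfrac{\OPT}{B}+1)\,\Rr\big),\qquad
\bar\eta:=\min\Big\{1-\tfrac1K,\ e^{-\kappa^2/4},\ 2e^{-(\kappa-2)_+^2/2}\Big\}.
\]
\end{theorem}

\paragraph{Optimality of the bounds.}
As $T\to\infty$ with $B/T$ fixed, the best guaranteed fraction of $\OPT$ is therefore $1-e^{-\Theta(k^2/K)}$ for all $k<K$. It is $\Theta(k^2/K)$ for $k\le\sqrt K$, and exactly $1/K$ for $k=1$. For $\sqrt K\ll k\ll K$, the constants in the two exponents agree, which gives a sharp threshold.

\begin{corollary}\label{cor:threshold}
Fix $c>0$, $m\ge3$ and $d$. Let $T\to\infty$ with $B=\Theta(T)$, $K/\ln T\to\infty$ and $k=(c+o(1))\sqrt{K\ln T}$. The minimax regret over $k$-wise linear instances is
\[
T^{\max\{1/2,\ 1-c^2/2\}+o(1)} .
\]
If $K\ge T$, the same holds over faithful $k$-wise linear instances.
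\end{corollary}

\paragraph{Rewards versus consumption.}
The reward may be a posted price, with only the consumption in doubt. The threshold is then unchanged, but below it the optimal fraction improves to the square root of its former value.

\begin{theorem}\label{th:consumption}
Consider $k$-wise linear instances, $k<K$, whose rewards satisfy \eqref{eq:linear} also for $S=[K]$.
\begin{enumerate}
\item[(a)] If $\kappa\le1$, a polynomial-time algorithm achieves $\ALG\ge\frac\kappa5\OPT-O\big((\frac{\OPT}{B}+\frac1\kappa)\Rr\big)$.
\item[(b)] If $B\le\kappa T$, there is an instance with $\OPT=T$ on which every algorithm has $\ALG\le 11\kappa\,\OPT$.
\item[(c)] If $B\le T/2$, there is an instance with $\OPT=T$ on which every algorithm has $\ALG\le(1-\frac12\eta(K,k))\OPT$.
\end{enumerate}
\end{theorem}

\paragraph{Independent contexts.}
The factor $\sqrt K$ is caused by dependence among the contexts of one round. Without that dependence, the threshold for fixed $d$ falls to $\Theta(\log T)$.

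\begin{theorem}\label{th:independent}
Consider $k$-wise linear instances in which $\x(1),\dots,\x(K)$ are independent. If $k\ge4\log_2(5(d+1)T^2)$, a polynomial-time algorithm has regret $O((\frac{\OPT}{B}+1)\Rr)$. For every $k<K$, there is such an instance on which all algorithms have regret at least $2^{-k-2}T$.
\end{theorem}

Our guarantees hold in expectation. For $1<k=O(\sqrt K)$, the fractions are matched only up to constant factors.

\paragraph{Relation to general contextual bandits.}
Algorithms that compete with a policy class $\Pi$ \cite{BLS14,ADL16} need no linearity, but their regret scales with $\sqrt{KT\ln|\Pi|}$ and is vacuous for $K\ge T$. Work on misspecified models \cite{LSW20,FR20,KHA21} assumes that the error of the model is small, uniformly or on average. Here the error may be of constant size in every round, and is only required to be invisible from $k$ contexts. Semiparametric bandits \cite{KWS18} also randomize to cancel a large error, but that error is common to all arms.

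\paragraph{Relation to approximate inclusion--exclusion.}
The closest mathematical precedent is due to Linial and Nisan \cite{LN90}. They showed that, for $k\le\sqrt n$, the probabilities of intersections of at most $k$ out of $n$ events determine the probability of their union only up to a factor $\Theta(n/k^2)$. The order of magnitude $\eta(n,k)=e^{-\Theta(k^2/n)}$ is known from that work and from \cite{KLS96,BCWZ99}. Dual polynomials supported on squares appear in \cite{Spalek08}, and reading a dual polynomial as a way to hide a bit is the idea of bounded indistinguishability \cite{BIVW16}. Quantum maximum finding \cite{DH96}, through the polynomial method \cite{BBCMW01}, gives selection rules of degree $O(\sqrt K)$. A related square-root threshold occurs in forecast aggregation \cite{FMNW25}.

We derive the estimates we need, including the constant $\frac12$ on both sides, from one classical projection formula. To our knowledge, the bandit lower bounds, the use of rank polynomials to keep an adaptive regression unbiased, and the separation between rewards and consumption are new.

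\paragraph{Other related work.}
Later work on linCBwK and its extensions \cite{HZWXZ23,SSF23,CGLS23,GL25} conditions on everything observed in a round, which is the case $k=K$. In that case the restriction $B>mT^{3/4}$ has been relaxed \cite{CGLS23,GL25}. We avoid it by using exponential prices, in the spirit of \cite{DJSW11,GL25}, and claim no novelty for that part. It is also well recognized that a calibrated prediction can become biased once it is used for selection \cite{MM12,ZKSME21}.

The lower bound constructions are analyzed in the main text. The remaining proofs are in the appendix.

\section{Preliminaries}

\subsection{Confidence Ellipsoid}

\begin{lemma}[Theorem 1 and Lemma 11 of \cite{APS11}]\label{lem:oful}
Let $(\G_t)$ be a filtration, let $\y_t\in[0,1]^m$ be $\G_t$-measurable, and put $M_t=I+\sum_{i<t}\y_i\y_i^\top$. Let $\varepsilon_t$ be $\G_{t+1}$-measurable and, given $\G_t$, have mean zero and lie in an interval of length one. With probability at least $1-\delta$, for all $t\le T$,
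\[
\Big\|\sum_{i<t}\varepsilon_i\y_i\Big\|_{M_t^{-1}}\le\tfrac12\sqrt{m\ln(1+T)+2\ln(1/\delta)},
\]
where $\|\y\|_M=\sqrt{\y^\top M\y}$. Moreover, $\sum_{t\le T}\min\{1,\|\y_t\|^2_{M_t^{-1}}\}\le2m\ln(1+T)$ always.
\end{lemma}

\subsection{Polynomials on an Integer Interval}\label{sec:poly}

The proofs for this section are in Appendix \ref{app:poly}. Give functions on $\{0,\dots,n-1\}$ the standard inner product, and let $e_0$ be the indicator of $0$. For $\ell\ge1$, write
\[
e_0=h_\ell+\phi_\ell ,
\]
where $h_\ell$ is a polynomial of degree less than $\ell$ and $\phi_\ell$ is orthogonal to all such polynomials. The next formula belongs to the theory of discrete Chebyshev polynomials \cite[\S2.8]{Szego}. We include a direct proof.

\begin{lemma}\label{lem:projection}
Let $\rho(n,\ell)=\binom{n-1}{\ell}\big/\binom{n+\ell-1}{\ell}$. Then
\[
\phi_\ell(0)=\|\phi_\ell\|_2^2=\rho(n,\ell),\qquad h_\ell(0)=\|h_\ell\|_2^2=1-\rho(n,\ell).
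\]
Also $\rho(n,\ell)\le e^{-\ell^2/n}$, and $\rho(n,\ell)\ge e^{-\ell^2/(n-\ell)}$ when $\ell<n$.
\end{lemma}

The algorithm uses a low-degree probability distribution that is concentrated at zero.

\begin{lemma}\label{lem:rule}
For $1\le k\le K$, there is an explicit polynomial $g$ of degree less than $k$ that is a probability distribution on $\{0,\dots,K-1\}$ and has $g(0)\ge1-\bar\eta$, with $\bar\eta$ as in Theorem \ref{th:upper}.
\end{lemma}

The lower bounds use the dual object. For $k<n$, an \emph{$(n,k)$-witness} is a function $\psi$ on $\{0,\dots,n\}$ with $\psi(0)=1$ that is orthogonal to all polynomials of degree at most $k$. Put $\sigma=\sum_{w\ge1}\psi(w)_+$. Orthogonality to constants shows that the negative values of $\psi$ sum to $-(1+\sigma)$, so $\sum_{w\ge1}|\psi(w)|=1+2\sigma$.

A witness expresses $P(0)$ as a linear combination of $P(1),\dots,P(n)$. By $\ell_1$--$\ell_\infty$ duality, the minimum of $1+2\sigma$ over witnesses equals $1/\eta(n,k)$. We call a minimizer \emph{optimal}.

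\begin{lemma}\label{lem:witness}
For $1\le k<n$, the quantity $1/\eta(n,k)$ is at most
\begin{enumerate}
\item[(i)] $1+2/(n-1)$, if $k=1$;
\item[(ii)] $1+20k^2/n$, if $2k^2\le n$;
\item[(iii)] $2\exp\big(\frac{\ell^2}{2(n+1-\ell)}\big)$, if $\ell:=k+\lfloor\sqrt n\rfloor+1\le n$;
\item[(iv)] $2^{k+1}$, always.
\end{enumerate}
Consequently \eqref{eq:eta} holds.
\end{lemma}

\section{Lower bounds}

\subsection{Hiding a bit from any $k$ contexts}

Let $\psi$ be an optimal $(n,k)$-witness. For $\z\in\{0,1\}^n$ of Hamming weight $|\z|$, put $\Psi(\z)=\psi(|\z|)/\binom n{|\z|}$. Then
\begin{equation}\label{eq:orth}
\sum_{\z}\Psi(\z)f(\z)=0\quad\text{for every $f$ that depends on at most $k$ coordinates.}
\end{equation}
This is the symmetrization argument of \cite{MP69}. Such an $f$ is a linear combination of monomials $\prod_{i\in I}z_i$ with $|I|\le k$. The average of this monomial over the vectors of weight $w$ is $\binom w{|I|}/\binom n{|I|}$, a polynomial in $w$ of degree $|I|$.

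\subsection{The core construction}

Take $n=K$ and fix $p\in(0,1)$. Draw a \emph{nonzero} $\z\in\{0,1\}^K$ with probability
\[
\Pr(\z)=\frac{p\,\Psi(\z)_++(1-p)\,(-\Psi(\z))_+}{\sigma+1-p},
\qquad\text{and set}\quad \xi=\ind{\Psi(\z)>0}.
\]
The context of arm $a$ is the scalar $z_a$.

\begin{lemma}\label{lem:gadget}
If $a\in S$ and $|S|\le k$, then $\E[z_a\xi\mid z_b,\,b\in S]=p\,z_a$. On the other hand, $\Pr(\xi=1)=p\sigma/(\sigma+1-p)$.
\end{lemma}

\begin{proof}
For $\z\ne\mathbf 0$, we have $\Pr(\z)(\xi-p)=p(1-p)\Psi(\z)/(\sigma+1-p)$. So for any function $f$ of the coordinates in $S$, the expectation $\E[(\xi-p)z_af]$ is a multiple of $\sum_{\z\ne\mathbf 0}\Psi(\z)z_af(\z)$. The omitted term $\z=\mathbf0$ vanishes because of the factor $z_a$, so this sum is zero by \eqref{eq:orth}. The second claim follows from the definition of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
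Let $r(a)=z_a\xi$ and $v(a)=0$. By Lemma \ref{lem:gadget}, the instance is $k$-wise linear with $\mu_*=p$. Some arm has context $1$ in every round, so $\OPT=pT$. No arm pays when $\xi=0$. Hence
\[
\ALG\le T\Pr(\xi=1)=\frac{\sigma}{\sigma+1-p}\,\OPT .
\]
For $p=\frac12$, the fraction is $2\sigma/(1+2\sigma)=1-\eta(K,k)$. For $k=1$, use $\sigma\le1/(K-1)$ from Lemma \ref{lem:witness}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:consumption}(b) and (c)]
Suppose that $B\le(1-p)T$, and let
\[
r(a)=z_a,\qquad v(a)=z_a(1-\xi)\,\frac{B}{(1-p)T}\in[0,1].
\]
The rewards are exactly linear, and by Lemma \ref{lem:gadget} the consumption is $k$-wise linear with $W_*=B/T$. Thus $\OPT=T$. In a round with $\xi=0$, a unit of reward costs $B/((1-p)T)$, so these rounds yield at most $(1-p)T$ in total. Therefore
\[
\frac{\ALG}{\OPT}\le\frac{p\sigma}{\sigma+1-p}+(1-p).
\]
For $p=\frac12$, the right side is $1-\frac12\eta(K,k)$, which proves (c).

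For (b), we may assume $\kappa^2\le\frac12$, since otherwise $11\kappa>1$ and any instance with $\OPT=T$ will do. Lemma \ref{lem:witness}(ii) gives $\sigma\le10\kappa^2$. With $1-p=\kappa$, the right side is at most $\sigma/\kappa+\kappa\le11\kappa$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:independent}]
Give the first $k+1$ arms independent uniform contexts $z_a\in\{0,1\}$, and give the other arms context $0$. Let $r(a)=z_a\ind{|\z|\text{ is even}}$ and $v(a)=0$. The parity is independent of any $k$ contexts, so the instance is $k$-wise linear with $\mu_*=\frac12$. Here $\OPT=\frac T2(1-2^{-k-1})$, whereas $\ALG\le T(\frac12-2^{-k-1})$.
\end{proof}

\subsection{Construction with a faithful optimum}

\begin{proof}[Proof of Theorem \ref{th:faithful}]
There are $n$ \emph{signal} arms and $K'=K-n$ \emph{reserve} arms. The reserve arms are needed only when every signal arm is worthless, and in those rounds all but one of them fail.

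\paragraph{Step 1: the instance.}
Let $\psi$ be an optimal $(n,k)$-witness. Draw $\z\in\{0,1\}^n$, now allowing $\z=\mathbf0$, with probability $|\Psi(\z)|/(2+2\sigma)$. Set $\xi=\ind{\Psi(\z)<0}$. Since $\Pr(\z)(\xi-\frac12)$ is proportional to $\Psi(\z)$, equation \eqref{eq:orth} shows that $\xi$ is a fair bit given any $k$ coordinates of $\z$. The event $\z=\mathbf0$ forces $\xi=0$, and its probability is $p_0=1/(2+2\sigma)\ge\eta(n,k)/2$.

Fix a small $\epsilon\in(0,1/K')$ and an index $j^*\in[K']$. Let $\bmu_*=(1,\cos j^*\epsilon,\sin j^*\epsilon)$, and let all consumptions be zero. Signal arm $a$ has context $(z_a,0,0)$ and reward $z_a$. Reserve arm $j$ has context $\frac14(0,\cos j\epsilon,\sin j\epsilon)$. Given $\z$, its reward is Bernoulli with mean
\[
\tfrac14\quad\text{if }j=j^*,\qquad \tfrac{\xi}{2}\cos((j-j^*)\epsilon)\quad\text{if }j\ne j^*.
\]
The instance is $k$-wise linear because $\xi$ is conditionally fair. It is also faithful. If $\z\ne\mathbf0$, the linear model selects a signal arm that pays $1$. If $\z=\mathbf0$, it selects $j^*$, which has mean $\frac14$, while every other arm has mean $0$.

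\paragraph{Step 2: costly rounds.}
By faithfulness, the regret is the expected sum of the gaps between the best conditional mean and that of the chosen action. Call a round \emph{costly} if $\z=\mathbf0$ or a reserve arm is pulled. Every costly round in which $j^*$ is not pulled has gap at least $\frac14$.

\paragraph{Step 3: coupling.}
Choose $j^*$ uniformly at random. Consider a reference run in which every reserve arm has mean $\xi/2$. This run is independent of $j^*$. Couple it with the real run by using the same contexts, the same coins for the algorithm, and the same uniform variables to generate rewards. Except with probability $T(1-\cos K'\epsilon)$, the runs agree until $j^*$ is first pulled.

Let $C$ be the number of costly rounds in the reference run, and let $N=\lfloor K'/2\rfloor\ge1$. Given that run, with probability at least $\frac12$ the arm $j^*$ is pulled in none of the first $\min\{C,N\}$ costly rounds. So the regret, averaged over $j^*$, is at least
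\[
\tfrac18\,\E\min\{C,N\}-T^2(1-\cos K'\epsilon).
\]
Now $C\ge C_0$, where $C_0\sim\mathrm{Bin}(T,p_0)$ counts the rounds with $\z=\mathbf0$. Furthermore,
\[
\E\min\{C_0,N\}\ge N\,\E\big[1-(1-\tfrac1N)^{C_0}\big]\ge N(1-e^{-p_0T/N})\ge(1-\tfrac1e)\min\{p_0T,N\}.
\]
Taking $\epsilon$ small enough completes the proof.
\end{proof}

\section{Algorithm}

\subsection{Optimistic estimates and ranks}\label{sec:estimates}

As in \cite{AD16}, each arm is scored by an optimistic reward minus a priced optimistic consumption. The algorithm learns only from certain pulls, which we call \emph{sampled}. Let $I_t$ indicate a sampled pull in round $t$, and put $\y_t=I_t\x_t(a_t)$, which is $\mathbf0$ when $I_t=0$. With $M_t$ as in Lemma \ref{lem:oful}, define
\[
\hat\bmu_t=M_t^{-1}\sum_{i<t}\y_i\,r_i(a_i),\qquad
\hat\w_{tj}=M_t^{-1}\sum_{i<t}\y_i\,v_{ij}(a_i)\quad(j\in[d]).
\]
Let $\beta=3\sqrt{m\Lambda}$, and let $[\cdot]_0^1$ denote clipping to $[0,1]$. For $\x=\x_t(a)$, set
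\[
\tilde r_t(a)=\big[\hat\bmu_t^\top\x+\beta\|\x\|_{M_t^{-1}}\big]_0^1,\qquad
\tilde v_{tj}(a)=\big[\hat\w_{tj}^\top\x-\beta\|\x\|_{M_t^{-1}}\big]_0^1 .
\]
Given prices $\bth_t\ge0$, the \emph{score} of arm $a$ is $s_t(a)=\tilde r_t(a)-\bth_t^\top\tilde\cv_t(a)$. Its \emph{rank} $J_t(a)\in\{0,\dots,K-1\}$ is the number of arms that precede it in order of decreasing score, with ties broken by index.

Let $H_{t-1}$ be the $\sigma$-field generated by all tuples and coins before round $t$. Fix any one of the $d+1$ outcome coordinates, and let $\nu_t(a)\in[-1,1]$ be that outcome of arm $a$ minus its prediction under $(\bmu_*,W_*)$. The algorithm rests on the following observation.

\begin{lemma}\label{lem:rank}
On a $k$-wise linear instance, every polynomial $q$ of degree less than $k$ satisfies
\[
\E\big[q(J_t(a))\,\nu_t(a)\ \big|\ \x_t(a),H_{t-1}\big]=0 .
\]
\end{lemma}

\begin{proof}
Given $H_{t-1}$, the score of an arm depends only on its own context. So $J_t(a)$ is a sum, over $b\ne a$, of indicators that depend only on $\x_t(a)$ and $\x_t(b)$. Expanding $q(J_t(a))$ gives a linear combination of products of at most $k-1$ such indicators. Each product is a function of at most $k$ contexts, including $\x_t(a)$. Apply \eqref{eq:linear} to each product.
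\end{proof}

\subsection{The core algorithm}\label{sec:core}

Algorithm \ref{alg} draws a rank from a distribution $g$ and pulls the arm of that rank, provided its score is positive. With probability $\gamma$, it takes the top-ranked arm instead and does not learn from the outcome. We use $\gamma=0$ except in Theorem \ref{th:consumption}(a).

\begin{algorithm}[ht]
\caption{Rank sampling for $k$-wise linCBwK}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} a distribution $g$ on $\{0,\dots,K-1\}$ with $g(0)>0$, and $\gamma\in[0,\frac12]$.
\STATE Set $\alpha=(1-\gamma)g(0)$, $\ \Gamma=1+\gamma/\alpha$, $\ B'=B/\Gamma-20\Rr$, $\ \bth_1=\mathbf1/d$.
\STATE If $B'<\sqrt T$, take the no-op in every round. Otherwise:
\FOR{$t=1,\dots,T$}
\STATE Observe $X_t$, and compute the scores and ranks of Section \ref{sec:estimates}.
\STATE With probability $1-\gamma$, draw $J\sim g$ and let $a_t$ be the arm of rank $J$ (a \emph{sampled} choice).
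\STATE With the remaining probability, let $a_t$ be the arm of rank $0$ (a \emph{greedy} choice).
\STATE Pull $a_t$ if $s_t(a_t)>0$, and take the no-op otherwise.
\STATE Let $I_t$ indicate a sampled pull, and let $I'_t$ indicate a greedy pull.
\STATE Set $\theta_{t+1,j}=\theta_{tj}\exp\big((I_t\tilde v_{tj}(a_t)-B'/T)/\sqrt T\big)$ for each $j\in[d]$.
\STATE If more than $B-1$ of some resource has been used, EXIT.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The exit rule enforces the budget. In the analysis we run the algorithm without it, and show that it would rarely have been triggered.

Let $\G_t$ be generated by $H_{t-1}$, $I_t$, $I_ta_t$ and $\y_t$. It records the sampled arm and its context, but \emph{not} the other contexts of round $t$. Since $\G_t\subseteq H_t\subseteq\G_{t+1}$, this is a filtration. Put $\bar\nu_t=\E[I_t\nu_t(a_t)\mid\G_t]$. The \emph{bias} of the algorithm is the maximum of $\E|\bar\nu_t|$ over all rounds and outcome coordinates.

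\begin{theorem}\label{th:core}
Consider a $1$-wise linear instance on which the bias is at most $1/((d+1)T^2)$. Suppose that $\gamma=0$, or that the rewards satisfy \eqref{eq:linear} for $S=[K]$. Then Algorithm \ref{alg} achieves
\[
\ALG\ge\min\{\alpha+\gamma,\ 1/\Gamma\}\,\OPT-O\big((\tfrac{\OPT}{B}+\Gamma)\,\Rr\big).
\]
\end{theorem}

\noindent\emph{(Proof Sketch)} The complete argument is in Appendix \ref{app:core}.

\paragraph{Step 1:} Relative to $(\G_t)$, the sampled pulls form an ordinary linear regression up to a negligible bias. The confidence ellipsoids are therefore valid.

\paragraph{Step 2:} Every pulled arm has a positive score, and the top-ranked arm is chosen with probability $\alpha+\gamma$. A potential argument turns this into a lower bound on optimistic reward and an upper bound on optimistic consumption.

\paragraph{Step 3:} The linear model need not predict the consumption of greedy pulls. However, in every round their expected consumption is at most $\gamma/\alpha$ times that of sampled pulls. This controls the budget, and the same comparison controls the error in the rewards.

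\subsection{Choice of the rank distribution}

Multiply $I_t\nu_t(a_t)$ by the sign of $\bar\nu_t$, which is $\G_t$-measurable, and sum over the possible sampled arms. This gives
\begin{equation}\label{eq:bias}
\E|\bar\nu_t|\le\sum_a\E\,\Big|\E\big[g(J_t(a))\,\nu_t(a)\mid\x_t(a),H_{t-1}\big]\Big| .
\end{equation}

\begin{proof}[Proof of Theorems \ref{th:upper} and \ref{th:consumption}(a)]
Use the polynomial $g$ of Lemma \ref{lem:rule}. By Lemma \ref{lem:rank} and \eqref{eq:bias}, the bias is zero. Theorem \ref{th:core} with $\gamma=0$ gives Theorem \ref{th:upper}.

For Theorem \ref{th:consumption}(a), take $\gamma=\sqrt{g(0)}/2$. Then $\alpha\ge g(0)/2$, so $\Gamma\le2/\sqrt{g(0)}=1/\gamma$. Both $\alpha+\gamma$ and $1/\Gamma$ are thus at least $\gamma$. For $\kappa\le1$, we have $g(0)\ge1-e^{-\kappa^2/4}\ge\kappa^2/5$, and hence $\gamma\ge\kappa/5$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:independent}]
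Take $g=e_0$ and $\gamma=0$, so that the top-ranked arm is always chosen. Given $\x_t(a)$ and $H_{t-1}$, the rank $J=J_t(a)$ is a sum of independent indicators. Let $u$ be its conditional mean. Conditionally, $\Pr(J=0)\le e^{-u}$ and $\E\binom Jk\le u^k/k!\le2^{-k}e^{2u}$.

By Bonferroni's inequalities, $\ind{J=0}$ is within $\binom Jk$ of the polynomial $\sum_{i<k}(-1)^i\binom Ji$, to which Lemma \ref{lem:rank} applies. So the inner expectation in \eqref{eq:bias} has absolute value at most
\[
\min\{e^{-u},\,2^{-k}e^{2u}\}\le 2^{-k/4}e^{-u/4}\le2^{-k/4}\,\E[e^{-J/4}\mid\x_t(a),H_{t-1}].
\]
The first inequality takes a geometric mean with weights $\frac34$ and $\frac14$, and the second is Jensen's inequality. The ranks are distinct, so $\sum_ae^{-J_t(a)/4}<5$. The bias is therefore at most $5\cdot2^{-k/4}\le1/((d+1)T^2)$, and Theorem \ref{th:core} applies with $\alpha=\Gamma=1$.
\end{proof}

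\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Here $\kappa=(c+o(1))\sqrt{\ln T}$ and $k=o(K)$. Theorem \ref{th:upper} bounds the regret by $T^{1-c^2/2+o(1)}+T^{1/2+o(1)}$. Theorem \ref{th:lower} and \eqref{eq:eta} match the first term. The second is matched by the $\Omega(\sqrt T)$ lower bound for two-armed Bernoulli bandits \cite{ACFS02}, which are faithful $K$-wise linear instances after padding with zero contexts.

If $K\ge T$, apply Theorem \ref{th:faithful} with $n=K-\lceil K/\ln T\rceil=(1-o(1))K$. This matches the first term on faithful instances.
\end{proof}

\appendix
\begin{center}{\bf Appendix}\end{center}

\section{Concentration Inequalities}

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
If $Y_1,\dots,Y_T$ are supermartingale differences with $|Y_t|\le c$, then $\sum_tY_t\le c\sqrt{2T\Lambda}$ with probability at least $1-e^{-\Lambda}$.
\end{lemma}

We use this together with the bounds $\sqrt{2T\Lambda}\le2\Rr$ and $(d+1)e^{-\Lambda}\le1/T$.

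\section{Benchmark}\label{app:benchmark}

\begin{proof}[Proof of Lemma \ref{lem:benchmark}]
Let $N$ be a multiple of $K$, and let $F:\mathbb Z_N\to[K]$ take every value equally often. Draw $u_1,\dots,u_K$ independently and uniformly from $\{0,\dots,N-1\}$. Arm $a$ has context $(1,u_a/N)$ and no consumption. The arm $F(\sum_au_a\bmod N)$ pays $1$, and all others pay $0$. The sum modulo $N$ is uniform given any $K-1$ contexts, so the instance is $(K-1)$-wise linear with $\bmu_*=(1/K,0)$. A policy that knows $F$ always finds the paying arm, so $\OPTact=T$.

Now choose $F$ uniformly at random and let $N\to\infty$. With probability tending to one, the $T$ sums are distinct. Given contexts for which they are distinct, the paying arms are sampled without replacement from a balanced population of size $N$. Their joint law therefore tends in total variation to that of $T$ independent uniform arms. So the reward of any algorithm, averaged over $F$, is at most $T/K+o(1)$.
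\end{proof}

\section{Appendix for Section \ref{sec:poly}}\label{app:poly}

\begin{proof}[Proof of Lemma \ref{lem:projection}]
Orthogonality gives $\phi_\ell(0)=\langle\phi_\ell,e_0\rangle=\|\phi_\ell\|_2^2$, and likewise for $h_\ell$. If $\ell\ge n$, then $\phi_\ell=0$ and $\rho(n,\ell)=0$. So let $\ell<n$, and consider the polynomial
\[
U(j)=\binom{j+\ell-1}{\ell-1}\binom{n-1-j}{\ell}
\]
of degree $2\ell-1$. Let $u$ equal $U$ on $\{0,\dots,n-1-\ell\}$ and vanish at all other integers. The roots of $U$ are $-\ell+1,\dots,-1$ and $n-\ell,\dots,n-1$. Hence $u=U$ on $\{-\ell+1,\dots,n-1\}$.

Write $\nabla u(j)=u(j)-u(j-1)$. The function $\nabla^\ell u$ is supported on $\{0,\dots,n-1\}$. Summation by parts shows that it is orthogonal to all polynomials of degree less than $\ell$. Put $N=\binom{n+\ell-1}{\ell}$. Since $(-1)^\ell U(-\ell)=-N$, we have
\[
\nabla^\ell u=\nabla^\ell U+Ne_0\qquad\text{on }\{0,\dots,n-1\}.
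\]
The polynomial $\nabla^\ell U$ has degree less than $\ell$, so $\phi_\ell=\nabla^\ell u/N$. In particular, $\phi_\ell(0)=u(0)/N=\rho(n,\ell)$.

Finally, $1/\rho(n,\ell)=\prod_{j=1}^\ell\frac{n+j-1}{n-j}$, and
\[
\frac{2j-1}{n}\le\ln\frac{n+j-1}{n-j}\le\frac{2j-1}{n-\ell}.
\]
The left inequality follows from $\ln\frac{1+y}{1-y}\ge2y$ at $y=\frac{2j-1}{2n-1}$, and the right one from $\ln(1+y)\le y$. Summing over $j$ gives both estimates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rule}]
Use Lemma \ref{lem:projection} with $n=K$. The polynomial $g_\ell=h_\ell^2/\|h_\ell\|_2^2$ is a probability distribution of degree at most $2\ell-2$, and $g_\ell(0)=1-\rho(K,\ell)$. The choice $\ell=1$ gives $g(0)=1/K$. The choice $\ell=\lceil k/2\rceil$ gives $g(0)\ge1-e^{-\kappa^2/4}$.

For the third bound we may assume $\kappa>2$. Put $\ell_0=\lceil\sqrt K\rceil$, so that $g_{\ell_0}(0)\ge1-1/e$. Put
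\[
\ell=k-2\ell_0+2>k-2\sqrt K,\qquad \tau=\sqrt{\rho(K,\ell)}\le e^{-(\kappa-2)^2/2}.
\]
For $j\ge1$, we have $|h_\ell(j)|=|\phi_\ell(j)|\le\tau$. Also $h_\ell(0)+\tau=1-\tau^2+\tau\ge1$. So $(h_\ell+\tau)\,g_{\ell_0}$ is nonnegative on $\{0,\dots,K-1\}$, and its degree is at most $k-1$. Its normalization $g$ satisfies
\[
1-g(0)\le\frac{2\tau\,(1-g_{\ell_0}(0))}{g_{\ell_0}(0)}\le2\tau .
\]
Take the best of the three choices.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:witness}]
In each case we exhibit a witness and bound $1+2\sigma$.

(i) Take $\psi(0)=1$, $\psi(1)=-n/(n-1)$ and $\psi(n)=1/(n-1)$, with $\psi=0$ elsewhere.

(ii) Let $L=\lfloor n/k^2\rfloor$, so that $L\ge2$ and $L\ge\frac{2n}{3k^2}$. Let $A=\{1\}\cup\{i^2L:1\le i\le k\}$, a set of $k+1$ points. By Lagrange interpolation, we obtain a witness supported on $A\cup\{0\}$ by setting
\[
\psi(w)=-\prod_{w'\in A\setminus\{w\}}\frac{w'}{w'-w}\qquad(w\in A).
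\]
Here $\psi(1)<0$, and
\[
|\psi(i^2L)|=\frac1{i^2L-1}\prod_{l\le k,\ l\ne i}\frac{l^2}{|l^2-i^2|}
=\frac1{i^2L-1}\cdot\frac{2\,(k!)^2}{(k-i)!\,(k+i)!}\le\frac4{i^2L}.
\]
Hence $\sigma\le\frac{2\pi^2}{3L}\le10k^2/n$.

(iii) Use Lemma \ref{lem:projection} on the $n+1$ points $0,\dots,n$, and put $\ell_0=\lfloor\sqrt n\rfloor+1$. Let
\[
\psi=\frac{\phi_\ell\,h_{\ell_0}}{\phi_\ell(0)\,h_{\ell_0}(0)} .
\]
If $P$ has degree at most $k$, then $Ph_{\ell_0}$ has degree less than $\ell=k+\ell_0$. So $\psi$ is a witness. Since $\ell_0^2\ge n+1$, the Cauchy--Schwarz inequality gives
\[
1+2\sigma\le\|\psi\|_1\le\frac{1}{\sqrt{\rho(n+1,\ell)\,(1-\rho(n+1,\ell_0))}}
\le\frac{1}{\sqrt{1-1/e}}\exp\Big(\frac{\ell^2}{2(n+1-\ell)}\Big).
\]

(iv) Take $\psi(w)=(-1)^w\binom{k+1}{w}$.

It remains to deduce \eqref{eq:eta}. Its second estimate follows from (iii), because $\ell=(1+o(1))k=o(n)$ in that regime. For the first estimate, use (ii) if $2k^2\le n$. Otherwise $\ell\le k+2\sqrt n\le4k$ and $k^2/n>\frac12$. If $\ell\le n/2$, then (iii) gives $1/\eta\le2e^{16k^2/n}$. If $\ell>n/2$, then $k>n/8$, and (iv) gives $1/\eta\le2^{16k^2/n}$.
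\end{proof}

\section{Appendix for Section \ref{sec:core}}\label{app:core}

\paragraph{Proof of Theorem \ref{th:core}:}
If $B'<\sqrt T$, then $B/\Gamma\le21\Rr$, so $\OPT/\Gamma\le21\Rr\,\OPT/B$ and the claim is trivial. Assume from now on that $B'':=B'-\sqrt T\ge0$, and run the algorithm without the exit rule. By $1$-wise linearity, the predictions $\bmu_*^\top\x_t(a)$ and $W_*^\top\x_t(a)$ have all their entries in $[0,1]$ almost surely.

\paragraph{Step 1: the estimates are valid.}
Fix an outcome coordinate, say the reward. The variables $\varepsilon_t=I_t\nu_t(a_t)-\bar\nu_t$ satisfy the hypotheses of Lemma \ref{lem:oful}, which we apply with $\delta=e^{-\Lambda}$. By Markov's inequality, $\sum_t|\bar\nu_t|\le1$ except with probability $1/((d+1)T)$. We have
\[
\hat\bmu_t-\bmu_*=M_t^{-1}\Big(\sum_{i<t}(\varepsilon_i+\bar\nu_i)\y_i-\bmu_*\Big),
\]
and $\|\y_i\|_{M_t^{-1}}\le1$ for $i<t$. On these two events, therefore,
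\[
\|\hat\bmu_t-\bmu_*\|_{M_t}\le\tfrac12\sqrt{3m\Lambda}+1+\sqrt m\le\beta .
\]
The same argument applies to each column of $W_*$. Let $\mathcal E$ be the intersection of these events over all $d+1$ coordinates, so that $\Pr(\mathcal E)\ge1-2/T$.

Let $\mathcal E_t\supseteq\mathcal E$ be the $H_{t-1}$-measurable event that all $d+1$ estimates at time $t$ have $M_t$-norm error at most $\beta$. On $\mathcal E_t$, every arm satisfies
\[
\tilde r_t(a)\ge\bmu_*^\top\x_t(a),\qquad\tilde\cv_t(a)\le W_*^\top\x_t(a),
\]
and each difference is at most $\min\{1,2\beta\|\x_t(a)\|_{M_t^{-1}}\}$. By Lemma \ref{lem:oful} and Cauchy--Schwarz, on $\mathcal E$ the total of these differences over sampled pulls is, in each coordinate, at most
\begin{equation}\label{eq:width}
2\beta\sqrt{2mT\Lambda}\le9\Rr .
\end{equation}

\paragraph{Step 2: the potential.}
Let $\Theta_t=\|\bth_t\|_1$, so that $\Theta_1=1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
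\[
\sqrt T\,(\Theta_{t+1}-\Theta_t)\le I_t\,\bth_t^\top\tilde\cv_t(a_t)-\Theta_tB''/T .
\]
Since $\tilde r_t\ge s_t$ and pulled arms have positive scores,
\begin{equation}\label{eq:drift}
D_t:=(I_t+I_t')\,\tilde r_t(a_t)-\sqrt T\,(\Theta_{t+1}-\Theta_t)\ \ge\ (I_t+I_t')\,s_t(a_t)+\Theta_tB''/T\ \ge\ 0 .
\end{equation}
Summing $D_t\ge0$ gives $\Theta_{T+1}\le1+\sqrt T$. By the update rule for the prices, every resource $j$ then satisfies
\begin{equation}\label{eq:virtual}
\sum_tI_t\tilde v_{tj}(a_t)\le B'+\sqrt T\ln\big(d(1+\sqrt T)\big)\le B'+\Rr .
\end{equation}

Let $S_t=\E[\max_a s_t(a)_+\mid H_{t-1}]\ge0$. The top-ranked arm is chosen with probability $\alpha+\gamma$, and all other pulls have positive scores. So \eqref{eq:drift} gives
\[
\E[D_t\mid H_{t-1}]\ge(\alpha+\gamma)S_t+\Theta_tB''/T .
\]
On $\mathcal E_t$, every static policy $\pi$ satisfies
\[
\max_as_t(a)_+\ge\sum_a\pi_a(X_t)\,s_t(a)\ge(\bmu_*-W_*\bth_t)^\top X_t\pi(X_t).
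\]
Taking expectations, and then the supremum over feasible $\pi$, yields $S_t\ge(\OPT-\Theta_tB)/T$. Put $c=\min\{\alpha+\gamma,\,B''/B\}$. On $\mathcal E_t$,
\[
\E[D_t\mid H_{t-1}]\ge cS_t+\Theta_tB''/T\ge c\,\OPT/T,
\]
while $D_t\ge0$ everywhere. Summing over $t$ and using $\OPT\le T$, we obtain
\begin{equation}\label{eq:optimistic}
\E\sum_t(I_t+I_t')\,\tilde r_t(a_t)\ge c\,\OPT-2-\sqrt T,
\qquad\text{where}\quad c\ge\min\{\alpha+\gamma,1/\Gamma\}-21\Rr/B .
\end{equation}

\paragraph{Step 3: actual consumption and reward.}
Condition on $H_{t-1}$ and on the whole tuple of round $t$. If the top score is positive, the top-ranked arm receives a greedy pull with probability $\gamma$ and a sampled pull with probability $\alpha$. Otherwise no arm is pulled. Hence, for any nonnegative numbers $f(a)$ determined by the conditioning,
\begin{equation}\label{eq:dominate}
\E[I_t'f(a_t)]\le(\Gamma-1)\,\E[I_tf(a_t)]\qquad\text{conditionally.}
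\end{equation}

Let $C_j$ and $C_j'$ be the total consumption of resource $j$ by sampled and by greedy pulls. We bound $C_j$ by adding \eqref{eq:virtual}, \eqref{eq:width}, the bound $\sum_t|\bar\nu_t|\le1$, and the bound of Lemma \ref{lem:azuma} for $\sum_t\varepsilon_t$. With probability $1-O(1/T)$, for all $j$,
\[
C_j\le B'+\Rr+9\Rr+1+2\Rr\le B'+13\Rr .
\]
By \eqref{eq:dominate}, the variables $(I_t'-(\Gamma-1)I_t)\,v_{tj}(a_t)$ are supermartingale differences, and they are bounded by $\Gamma$ in absolute value. So with probability $1-O(1/T)$, for all $j$,
\[
C_j+C_j'\le\Gamma C_j+2\Gamma\Rr\le\Gamma(B'+15\Rr)\le B-1 .
\]
The exit rule is thus triggered with probability $O(1/T)$, and it changes the expected reward by $O(1)$.

Finally, let $\Delta_t(a)=|\tilde r_t(a)-\bmu_*^\top\x_t(a)|\le1$. By \eqref{eq:width}, $\E\sum_tI_t\Delta_t(a_t)\le9\Rr+2$. By \eqref{eq:dominate},
\[
\E\sum_t(I_t+I_t')\,\Delta_t(a_t)\le\Gamma(9\Rr+2).
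\]
On sampled pulls, the expected total reward differs from its linear prediction by at most $\sum_t\E|\bar\nu_t|\le1$. Greedy pulls occur only if $\gamma>0$. In that case the rewards satisfy \eqref{eq:linear} for $S=[K]$, so the expected reward of those pulls equals its linear prediction. Combining these facts with \eqref{eq:optimistic} proves the theorem. \qed

\end{document}
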